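\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Impulse Dividends and Capital Injection for Spectrally Negative L\'evy Risk Processes: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a reserve driven by a spectrally negative L\'evy process with finite mean and non-monotone paths. Each dividend payment carries a fixed cost, and capital must be injected, at a unit cost greater than one, to keep the reserve non-negative. We give a short proof of the theorem of Wang, Wang and Wu, and of Junca, Moreno-Franco and P\'erez, that the best $(z_1,z_2)$ strategy maximizes the expected discounted net payoff among all admissible strategies. The proof rests on a tangent line inequality and the strong Markov property. It uses neither the generator nor It\^o's formula, and it needs no smoothness assumption on the scale function. A Brownian example is solved in closed form.
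\end{abstract}

\noindent\textbf{Keywords} Spectrally negative L\'evy process $\cdot$ Impulse control $\cdot$ Capital injection $\cdot$ Scale function

\section{Introduction}\label{sec:1}

This paper revisits the optimal \emph{impulse dividend and capital injection} (IDCI) problem for an insurer whose reserve is a \emph{spectrally negative L\'evy} (SNL) process with finite mean. The shareholders pay a fixed fee for every dividend, and they must cover every deficit at a proportional cost. The optimal rule is known to be a $(z_1,z_2)$ strategy: whenever the reserve reaches $z_2$ it is paid down to $z_1$, and capital is injected only to reflect it at $0$. Our aim is a simple proof of this fact.

The two features of the model were first studied separately for SNL processes. Avram, Palmowski and Pistorius \cite{APP07} treated compulsory injections without a fixed fee, and proved that reflection at two barriers is optimal. Loeffen \cite{Loeffen09} treated the fixed fee without injections, and gave a condition under which a $(z_1,z_2)$ strategy is optimal. For recent work on other versions of the injection problem, see \cite{MP24} for periodic payments, \cite{Noba26} for Markov additive processes, and \cite{LP26} for optional injections.

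The combined problem was solved in two independent papers. Wang, Wang and Wu \cite[Theorem 4.8]{WWW18} assume that the scale function is piecewise continuously differentiable on compact sets. Junca, Moreno-Franco and P\'erez \cite[Theorem 4.10]{JMP19} assume unbounded variation or an absolutely continuous L\'evy measure. (Numbering and hypotheses refer to the arXiv versions; the journal version of \cite{WWW18} is \cite{WWCW22}.) Both papers compute the value of each $(z_1,z_2)$ strategy and check the \emph{Hamilton--Jacobi--Bellman} inequalities for the best one. Above $z_2$ they do so by comparing generators with those of barrier strategies, following \cite{Loeffen08}. The verification then uses It\^o's formula after mollification in \cite{WWW18}, and the Meyer--It\^o formula in \cite{JMP19}.

Our argument starts by removing from the candidate value function the cost of the injections that would be needed if no dividend were ever paid. What remains is a concave function of the scale function $Z^{(q)}$. A tangent line then shows that waiting cannot beat the candidate, and the definition of the best thresholds shows that paying cannot beat it. Compared with the earlier proofs, this has two advantages.
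\begin{enumerate}
\item[(i)] It dispenses with the generator, stochastic calculus, the bound on the slope of the candidate by the injection cost, and the continuity of the optimal value function. The value of the optimal strategy comes out as the case of equality, with no separate computation.
\item[(ii)] It imposes no condition on the smoothness of the scale function. Such conditions matter when the process has bounded variation and its L\'evy measure has atoms \cite{KRS10}.
\end{enumerate}

Several ingredients are borrowed. For diffusions, the description of excessive functions by concavity in a transformed scale goes back to Dynkin and was developed by Dayanik and Karatzas \cite{DK03}. Egami \cite{Egami08} applied it to impulse control, after subtracting the value of never intervening, and we adapt his idea to a reflected process with jumps. Verification through superharmonic functions is treated in general by Christensen \cite{Chr14}. Our tangents play the part of the barrier value functions in \cite{Loeffen08,WWW18,JMP19}. The unimodality in Lemma \ref{lem:h} is known from \cite{APP07}; we prove it again from the familiar log-concavity of the scale function. Beyond basic properties of L\'evy processes and reflection, we quote only the classical fluctuation identities stated in Section \ref{sec:2}.

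The paper proceeds as follows. Section \ref{sec:2} sets up the problem. Section \ref{sec:3} introduces the $(z_1,z_2)$ strategies and studies the best thresholds. Section \ref{sec:4} proves the main result, Theorem \ref{thm:main}, and Section \ref{sec:5} gives an example.

\section{Formulation of the optimization problem}\label{sec:2}

Let $X$ be an SNL process whose paths are not monotone, with $X(0)=x\geq0$ under $\Prob_x$. Its Laplace exponent is $\psi(\theta)=\ln\E_0[\e^{\theta X(1)}]$, and we assume $\psi'(0+)>-\infty$. Let $(\mathcal F_t)$ be a complete right-continuous filtration with respect to which $X$ is a L\'evy process, for instance the augmented natural one. Fix a discount rate $q>0$, a transaction cost $c>0$ and a unit injection cost $\phi>1$.

An IDCI strategy is a pair $(D,R)$ of adapted non-decreasing processes with $D(0)=R(0)=0$. The dividend process $D$ is left-continuous and purely discontinuous, with jumps $\Delta D(t)=D(t+)-D(t)$. The injection process $R$ is right-continuous. Put
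\[
A=\sum_{t\geq0}\e^{-qt}\Delta D(t),\qquad
N=\sum_{t\geq0}\e^{-qt}\mathbf 1_{\{\Delta D(t)>0\}},\qquad
K=\int_0^\infty \e^{-qt}\,\dd R(t).
\]
The strategy is \emph{admissible} if, almost surely, $K<\infty$ and the reserve $U=X-D+R$ is non-negative at all times. Its value is
\[
V_{(D,R)}(x)=\E_x[A-cN-\phi K],
\]
and $V(x)$ denotes the supremum over all admissible strategies.

This expectation is well defined. Indeed, $A=q\int_0^\infty\e^{-qt}D(t)\,\dd t$ and $K=q\int_0^\infty\e^{-qt}R(t)\,\dd t$. Hence $U\geq0$ gives $A\leq G+K$, where $G=q\int_0^\infty\e^{-qt}X(t)\,\dd t$ is integrable. Thus $A-cN-\phi K\leq G-cN-(\phi-1)K$, and
\begin{equation}\label{eq:int}
V_{(D,R)}(x)>-\infty\quad\Longrightarrow\quad \E_x[A+N+K]<\infty.
\end{equation}
In that case the payment times can be listed as stopping times $\tau_1<\tau_2<\cdots$ tending to infinity, with amounts $\eta_n=\Delta D(\tau_n)$. We set $\tau_n=\infty$ if there are fewer than $n$ payments. Throughout, a term with a factor $\e^{-qT}$ is zero on $\{T=\infty\}$.

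Let $\Phi>0$ be the positive root of $\psi(\theta)=q$. The scale function $W=W^{(q)}$ is the continuous, strictly increasing function from $[0,\infty)$ to $[0,\infty)$ whose Laplace transform is $1/(\psi(\theta)-q)$ for $\theta>\Phi$. We also drop the superscript from
\[
Z(x)=1+q\int_0^xW(u)\,\dd u,\qquad \overline Z(x)=\int_0^xZ(u)\,\dd u.
\]
The process reflected at $0$ is
\[
Y=X+L,\qquad L(t)=\sup_{s\leq t}(-X(s))^+.
\]
Write $\sigma_b^+$ and $\sigma_b^-$ for the first passage times of $X$ strictly above and below $b$, and put $T_b^+=\inf\{t\geq0:Y(t)>b\}$. For $b>0$ and $0\leq x\leq b$,
\begin{align}
\E_x\big[\e^{-q\sigma_b^+};\,\sigma_b^+<\sigma_0^-\big]&=W(x)/W(b),\label{eq:W}\\
r(x):=\E_x\big[\e^{-q\sigma_0^-}\big]&=Z(x)-qW(x)/\Phi,\label{eq:r}\\
\E_x\big[\e^{-qT_b^+}\big]&=Z(x)/Z(b);\label{eq:Z}
\end{align}
see \cite[Theorem 8.1]{Kyp14} and \cite[Proposition 2]{Pis04}. Finally, let $e_q$ be an independent exponential time of rate $q$. Under $\Prob_0$, the variable $S=\sup_{s\leq e_q}X(s)$ is exponential with rate $\Phi$, and $S-X(e_q)$ has the law of $L(e_q)$ \cite[Lemma 3.5 and Section 8.1]{Kyp14}. Therefore
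\begin{equation}\label{eq:mean}
\E_0[L(e_q)]=1/\Phi-\psi'(0+)/q<\infty.
\end{equation}

\section{The $(z_1,z_2)$ type strategy and the best thresholds}\label{sec:3}

Let $0\leq z_1<z_2$. Under the $(z_1,z_2)$ strategy the reserve follows $Y$ until $T_{z_2}^+$, a dividend then lowers it to $z_1$, and the procedure restarts from $z_1$. If $x\geq z_2$, the first payment is made at time $0$. As in \cite{WWW18}, let $\mathcal M$ be the set of maximizers of
\[
\xi(z_1,z_2)=\frac{z_2-z_1-c-\phi\big(\overline Z(z_2)-\overline Z(z_1)\big)}{Z(z_2)-Z(z_1)}
\]
over $\{(z_1,z_2):z_1\geq0,\ z_2\geq z_1+c\}$.

We begin with the expected discounted injections when no dividend is paid,
\[
\ell(x)=\E_x\int_0^\infty\e^{-qt}\,\dd L(t).
\]

\begin{lem}\label{lem:ell}
For $x\geq0$,
\begin{equation}\label{eq:ell}
\ell(x)=\int_x^\infty r(u)\,\dd u=\frac{Z(x)}{\Phi}-\overline Z(x)-\frac{\psi'(0+)}{q}.
\end{equation}
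Moreover, for every stopping time $T$,
\begin{align}
\E_x\Big[\e^{-qT}\ell(Y(T))+\int_0^T\e^{-qt}\,\dd L(t)\Big]&=\ell(x),\label{eq:stopell}\\
\E_x\big[\e^{-qT}Z(Y(T))\big]&\leq Z(x).\label{eq:stopZ}
\end{align}
Equality holds in \eqref{eq:stopZ} if $T=T_b^+$ with $b>0$ and $b\geq x$.
\end{lem}

\begin{proof}
We have $\ell(x)=\E_x[L(e_q)]$ and $\Prob_x(L(e_q)>u)=r(x+u)$ for $u\geq0$. This gives the first equality in \eqref{eq:ell}. The second follows by integrating \eqref{eq:r}, since \eqref{eq:mean} gives $\ell(0)$.

Identity \eqref{eq:stopell} is the strong Markov property of $Y$ at $T$. By the same property and \eqref{eq:Z}, for $b>x$,
\[
Z(x)=Z(b)\,\E_x\big[\e^{-qT_b^+}\big]\geq\E_x\big[\e^{-qT}Z(Y(T));\,T\leq T_b^+\big].
\]
Letting $b\uparrow\infty$ gives \eqref{eq:stopZ}. The case of equality is \eqref{eq:Z}, because $Y$ has no upward jumps and so $Y(T_b^+)=b$.
\end{proof}

Define $g(x)=x+\phi\ell(x)$. By \eqref{eq:ell},
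\begin{equation}\label{eq:ratio}
\xi(y,x)+\frac{\phi}{\Phi}=\frac{g(x)-g(y)-c}{Z(x)-Z(y)}.
\end{equation}
The slope of $g$ with respect to $Z$ is the continuous function
\begin{equation}\label{eq:h}
h(x)=\frac{g'(x)}{Z'(x)}=\frac{1-\phi r(x)}{qW(x)}=\frac{\phi}{\Phi}-\frac{\phi Z(x)-1}{qW(x)},\qquad x>0.
\end{equation}
The next lemma says that this slope is unimodal.

\begin{lem}\label{lem:h}
If $0<a\leq u\leq b$, then $h(u)\geq h(a)\wedge h(b)$.
\end{lem}

\begin{proof}
For every $d>0$, \eqref{eq:W} shows that
\[
W(x)/W(x+d)=\E_0\big[\e^{-q\sigma_d^+};\,\sigma_d^+<\sigma_{-x}^-\big]
\]
is non-decreasing in $x>0$. Hence the continuous function $\ln W$ is concave on $(0,\infty)$. In particular $W$ is locally Lipschitz there, and its right derivative $W'$ is such that $W'/W$ is non-increasing.

Put $k=h(a)\wedge h(b)$ and $p=\phi Z-(\phi/\Phi-k)qW$. By \eqref{eq:h}, we have $k<\phi/\Phi$, and $h(x)\geq k$ if and only if $p(x)\leq1$. Almost everywhere,
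\[
p'=qW\Big(\phi-\Big(\frac{\phi}{\Phi}-k\Big)\frac{W'}{W}\Big),
\]
and the factor multiplying $qW$ is non-decreasing. So $p'$ can change sign only from negative to positive. It follows that $p(u)\leq p(a)\vee p(b)\leq1$.
\end{proof}

The following result contains all that we need about the best thresholds.

\begin{prop}\label{prop:M}
The set $\mathcal M$ is not empty. Given $(z_1,z_2)\in\mathcal M$, put $\lambda=\xi(z_1,z_2)+\phi/\Phi$ and $F=g-\lambda Z$. Then:
\begin{enumerate}
\item[(i)] $F(x)-F(y)\leq c$ for all $0\leq y\leq x$, with equality at $(y,x)=(z_1,z_2)$;
\item[(ii)] $h(z_2)=\lambda$, and $h$ is positive and non-increasing on $[z_2,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $g(x)\geq x$, the ratio \eqref{eq:ratio} is positive for $y=0$ and large $x$. Since $\ell$ is non-increasing, $g(x)-g(y)\leq x-y$ for $y\leq x$. By the convexity of $Z$, the ratio is therefore at most $x/(Z(x)-1)$. This bound tends to $0$ as $x\to\infty$, because $r\leq1$ gives $Z'\geq\Phi(Z-1)$, so that $Z$ grows exponentially. Hence the continuous ratio attains its maximum, and $\lambda>0$.

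(i) For $x-y\geq c$, the inequality and the case of equality restate that $\lambda$ is the maximum of \eqref{eq:ratio}, attained at $(z_1,z_2)$. For $x-y<c$, we have $F(x)-F(y)\leq g(x)-g(y)<c$.

(ii) Note that $F'=(h-\lambda)Z'$. By (i), the interior point $z_2$ maximizes $F$ over $[z_1,\infty)$, so $h(z_2)=\lambda$. Since $F(z_2)>F(z_1)$, there is $a\in(z_1,z_2)$ with $h(a)>\lambda$. Let $z_2\leq u\leq b$. Lemma \ref{lem:h} at the points $a,z_2,b$ forces $h(b)\leq\lambda<h(a)$. The same lemma at $a,u,b$ then gives $h(u)\geq h(b)$. Finally, the numerator $1-\phi r$ in \eqref{eq:h} is non-decreasing and is positive at $z_2$, so $h>0$ on $[z_2,\infty)$.
\end{proof}

\section{Characterization of the optimal strategy}\label{sec:4}

Fix $(z_1,z_2)\in\mathcal M$, with $\lambda$ and $F$ as in Proposition \ref{prop:M}. Our candidate for $V$ is
\begin{equation}\label{eq:v}
v(x)=x-F(x\wedge z_2)=
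\begin{cases}
\lambda Z(x)-\phi\ell(x),&0\leq x\leq z_2,\\
v(z_2)+x-z_2,&x>z_2.
\end{cases}
\end{equation}
It is bounded below by $-\phi\ell(0)$. The first lemma shows that nothing is gained by paying a dividend $\eta$ out of a reserve $a$, with any shortfall covered by an injection.

\begin{lem}\label{lem:pay}
For $a\geq0$ and $\eta>0$,
\[
v\big((a-\eta)^+\big)+\eta-c-\phi(\eta-a)^+\leq v(a),
\]
with equality if $a\geq z_2$ and $\eta=a-z_1$.
\end{lem}

\begin{proof}
Put $y=(a-\eta)^+$, so that $\eta=a-y+(\eta-a)^+$. The left side minus the right side equals
\[
F(a\wedge z_2)-F(y\wedge z_2)-c-(\phi-1)(\eta-a)^+.
\]
Both claims now follow from Proposition \ref{prop:M}(i).
\end{proof}

The second lemma, which is the key step, shows that nothing is gained by waiting.

\begin{lem}\label{lem:wait}
For $x\geq0$ and every stopping time $T$,
\[
\E_x\Big[\e^{-qT}v(Y(T))-\phi\int_0^T\e^{-qt}\,\dd L(t)\Big]\leq v(x),
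\]
with equality if $T=T_{z_2}^+$.
\end{lem}

\begin{proof}
Let $f=v+\phi\ell$. By \eqref{eq:stopell}, the inequality is equivalent to $\E_x[\e^{-qT}f(Y(T))]\leq f(x)$.

The function $f$ equals $\lambda Z$ on $[0,z_2]$, and equals $g$ plus a constant on $[z_2,\infty)$. Since $h(z_2)=\lambda$,
\[
f'(u)=h(u\vee z_2)\,Z'(u),\qquad u>0.
\]
By Proposition \ref{prop:M}(ii), the slope $h(u\vee z_2)$ is non-increasing in $u$ and lies in $(0,\lambda]$. Take $k=h(x\vee z_2)$. Then $f-kZ$ is non-decreasing on $[0,x]$ and non-increasing on $[x,\infty)$. Its maximum is therefore $m=f(x)-kZ(x)$, and $m\geq f(0)-kZ(0)=\lambda-k\geq0$. So $f\leq m+kZ$ on $[0,\infty)$, and \eqref{eq:stopZ} gives
\[
\E_x\big[\e^{-qT}f(Y(T))\big]\leq m\,\E_x\big[\e^{-qT}\big]+k\,\E_x\big[\e^{-qT}Z(Y(T))\big]\leq m+kZ(x)=f(x).
\]

Now let $T=T_{z_2}^+$. If $x>z_2$, then $T=0$ and equality is trivial. If $x\leq z_2$, it follows from $f=\lambda Z$ on $[0,z_2]$ and the case of equality in Lemma \ref{lem:ell}.
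\end{proof}

Applying the two lemmas alternately along the payment times gives the main result.

\begin{thm}\label{thm:main}
Let $X$ be an SNL process with non-monotone paths and $\psi'(0+)>-\infty$, and let $q>0$, $c>0$ and $\phi>1$. For every $(z_1,z_2)\in\mathcal M$ and every initial reserve $x\geq0$, the $(z_1,z_2)$ strategy is optimal among all admissible IDCI strategies. The optimal value is
\[
V(x)=
\begin{cases}
\displaystyle\phi\Big(\overline Z(x)+\frac{\psi'(0+)}{q}\Big)+Z(x)\,\frac{1-\phi Z(z_2)}{qW(z_2)},&0\leq x\leq z_2,\\[2mm]
V(z_2)+x-z_2,&x>z_2.
\end{cases}
\]
\end{thm}

\begin{proof}
By \eqref{eq:ell}, \eqref{eq:h} and $\lambda=h(z_2)$, the displayed function is $v$. We show that no admissible strategy has value above $v(x)$, and that the $(z_1,z_2)$ strategy attains it.

\smallskip
\emph{Step 1: minimal injections.} Let $(D,R)$ be admissible with $V_{(D,R)}(x)>-\infty$, so that \eqref{eq:int} applies. Taking right limits in $U\geq0$ and using the monotonicity of $R$, we get
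\[
R(t)\geq\widehat R(t):=\sup_{s\leq t}\big(D(s+)-X(s)\big)^+.
\]
The pair $(D,\widehat R)$ is admissible, and replacing $R$ by $\widehat R$ does not increase $K=q\int_0^\infty\e^{-qt}R(t)\,\dd t$. So we may assume $R=\widehat R$. Then $U(t+)$ is the reflection at $0$ of the path $X(t)-D(t+)$.

Put $\tau_0=0$, $y_0=x$ and $y_n=U(\tau_n+)$ for $n\geq1$. On $\{\tau_{n-1}<\infty\}$, let $(Y_n,L_n)$ be the pair $(Y,L)$ built from the path
\[
X_n(t)=y_{n-1}+X(\tau_{n-1}+t)-X(\tau_{n-1}),\qquad t\geq0,
\]
and put $T_n=\tau_n-\tau_{n-1}$. Reflection can be restarted at any time from the current position, so $R(\tau_{n-1}+t)-R(\tau_{n-1})=L_n(t)$ for $t<T_n$. If $\tau_n<\infty$, the reserve available for the $n$-th payment is $a_n=Y_n(T_n)$, and
\[
y_n=(a_n-\eta_n)^+,\qquad R(\tau_n)-R(\tau_{n-1})=L_n(T_n)+(\eta_n-a_n)^+.
\]

\smallskip
\emph{Step 2: the upper bound.} Given $\mathcal F_{\tau_{n-1}}$, the process $X_n$ is a copy of $X$ started at $y_{n-1}$. It is a L\'evy process in the filtration $(\mathcal F_{\tau_{n-1}+t})_{t\geq0}$, for which $T_n$ is a stopping time. Apply Lemma \ref{lem:pay} to $(a_n,\eta_n)$, and then Lemma \ref{lem:wait} conditionally on $\mathcal F_{\tau_{n-1}}$. This gives
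\[
\E_x\Big[\e^{-q\tau_n}\big(v(y_n)+\eta_n-c\big)-\phi\int_{(\tau_{n-1},\tau_n]}\e^{-qt}\,\dd R(t)\Big]\leq\E_x\big[\e^{-q\tau_{n-1}}v(y_{n-1})\big].
\]
All terms are integrable, by \eqref{eq:int}, the lower bound on $v$, and induction on $n$. Summing, we obtain
\begin{equation}\label{eq:sum}
\E_x\Big[\sum_{i=1}^n\e^{-q\tau_i}(\eta_i-c)-\phi\int_{[0,\tau_n]}\e^{-qt}\,\dd R(t)\Big]+\E_x\big[\e^{-q\tau_n}v(y_n)\big]\leq v(x).
\end{equation}
As $n\to\infty$, the first expectation tends to $V_{(D,R)}(x)$ by dominated convergence, with dominating variable $A+cN+\phi K$. The second is at least $-\phi\ell(0)\E_x[\e^{-q\tau_n}]$, which tends to $0$. Hence $V_{(D,R)}(x)\leq v(x)$.

\smallskip
\emph{Step 3: equality.} Under the $(z_1,z_2)$ strategy, $T_n$ is the first passage time of $Y_n$ above $z_2$, and for $n\geq1$ we have $a_n\geq z_2$, $\eta_n=a_n-z_1$ and $y_n=z_1$. By \eqref{eq:Z},
\[
\E_x\big[\e^{-q\tau_n}\big]\leq\big(Z(z_1)/Z(z_2)\big)^{n-1},
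\]
so $\E_x[N]<\infty$. Also $A\leq(x\vee z_2)N$, and $\E_x[K]\leq\ell(0)(1+\E_x[N])$ by summing over the cycles. The strategy is therefore admissible and has a finite value. Both lemmas hold with equality in every cycle, so \eqref{eq:sum} is an equality. Its second expectation is $v(z_1)\E_x[\e^{-q\tau_n}]$, which tends to $0$. Thus the strategy has value $v(x)$.
\end{proof}

\section{An explicit example}\label{sec:5}

Let $X(t)=x+\sqrt2\,B(t)$, where $B$ is a standard Brownian motion. Take $q=1$, $\phi=3/2$ and $c=\ln2-2/3\approx0.0265$. Then
\[
\Phi=1,\qquad W(x)=\sinh x,\qquad Z(x)=\cosh x,\qquad \ell(x)=\e^{-x}.
\]
The function $F(x)=g(x)-\frac13Z(x)=x+\frac32\e^{-x}-\frac13\cosh x$ has derivative
\[
F'(x)=\tfrac16\,\e^{x}\,(1-2\e^{-x})(4\e^{-x}-1),
\]
which is positive exactly on $(\ln2,\ln4)$. Hence $F(x)-F(y)\leq F(\ln4)-F(\ln2)=c$ for all $y\leq x$. The ratio \eqref{eq:ratio} therefore has maximum $\lambda=1/3$, attained at $(\ln2,\ln4)$. By Theorem \ref{thm:main}, the $(\ln2,\ln4)$ strategy is optimal, and
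\[
V(x)=
\begin{cases}
\frac13\cosh x-\frac32\e^{-x},&0\leq x\leq\ln4,\\[1mm]
x-\ln4+\frac13,&x>\ln4.
\end{cases}
\]

\end{document}
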